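# Self-Concordant Barriers for Convex Sets with a Compact Symmetry Group

Claude

*Autonomous unpublished manuscript*

Key words: Interior point methods, Self-concordant barriers, Second order cone programming, Spectral functions, Compact groups

**Abstract**

Suppose that a compact group acts orthogonally on a Euclidean space, with an orbit space of dimension $k$. We prove that every invariant open convex set containing no line has a self-concordant barrier with parameter $O(k^2)$, whatever the ambient dimension. For every such action, some invariant set requires parameter at least $k$. For irreducible actions of connected groups, and for products of such actions, the upper bound improves to the optimal order $O(k)$. Like the universal barrier theorem, these are existence results.

## 1 Introduction

We consider the convex optimization problem

$$\begin{array}{ll}\min & \langle c,x\rangle\\ \text{s.t.} & Ax=b\\ & x\in\overline D.\end{array}\tag{1}$$

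Here $D$ is a *domain* in a Euclidean space $V\ne0$, that is, a nonempty open convex set containing no line. A *$\nu$-barrier* for $D$ is a convex $C^3$ function $f$ that tends to infinity at the boundary and satisfies

$$|f'''(x)[h,h,h]|\le 2\,(f''(x)[h,h])^{3/2},\qquad (f'(x)[h])^2\le \nu\, f''(x)[h,h].\tag{2}$$

With such a barrier, path following reduces the optimality gap in (1) by a constant factor every $O(\sqrt\nu)$ Newton steps.

The second order cone has a 2-barrier in every dimension, and the cone of $n\times n$ positive semidefinite matrices has an $n$-barrier. In both cases the parameter is the number of eigenvalues, and the remaining coordinates describe a rotation. The Q method of Alizadeh and Xia [1] is built on this division of the variables. We ask whether rotations can be discounted for every convex set and every compact symmetry group.

Let $G$ be a compact group of orthogonal maps preserving $D$. The analog of the number of eigenvalues is the dimension $k$ of $V/G$, which is the least codimension of an orbit. The data $A,b,c$ are arbitrary, so the symmetry does not reduce (1) to a smaller problem, as it does in [6].

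Several earlier results bear on the question. In [16] the universal barrier is constructed, and in [12] its parameter is shown to be at most $\dim V$. In [9] the best parameter of a homogeneous cone is identified with its rank. In [17] separable barriers are lifted from eigenvalues to symmetric matrices at the cost of a constant factor, which partly answers a conjecture of Tunçel. In [5] barriers of nearly optimal parameter are given for two classes of spectral cones in Jordan algebras. Spectral convex sets are studied in [18], and sets invariant under polar actions, where one subspace meets all orbits orthogonally, are studied in [3].

In this paper we show that $D$ always has an $O(k^2)$-barrier, with an absolute implied constant. We also show that no action admits a bound below $k$ for all of its invariant domains. Thus a family of symmetries guarantees bounded barrier parameters exactly when its orbit spaces have bounded dimension.

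The upper bound is $O(k)$ unless a classical matrix space inside $V$ shares its rotations with other variables. In particular it is $O(k)$ for every irreducible action of a connected group, polar or not. We do not prove a linear bound in the remaining case, and we do not claim that the barriers are cheap to evaluate.

## 2 Algebraic and geometric properties

We first find a small subspace that meets every orbit, and then collect the analytic tools. Reduction to such subspaces comes from invariant theory [8, 14], and the dimension count is of the kind used in [2]. Standard facts on compact actions and classical groups can be found in [4, 7]. We write $a\lesssim b$ when $a\le Cb$ for an absolute constant $C$.

### 2.1 Algebraic notions

Write $k(V)$ for the least codimension of an orbit in $V$. Then $k(V)\ge1$ and

$$k(V\oplus V')\ge k(V)+k(V').\tag{3}$$

Passing to the identity component does not change $k$, so in this subsection $G$ is connected. Up to a finite cover, it is a product of a torus and simple factors.

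Let $\mathbb F$ be $\mathbb R$, $\mathbb C$ or $\mathbb H$, and let $\theta=\dim_{\mathbb R}\mathbb F$. We write $U(n,\mathbb F)$ for $O(n),U(n),Sp(n)$, and $SU(n,\mathbb F)$ for $SO(n),SU(n),Sp(n)$. Left multiplication by $SU(n,\mathbb F)$ on $\mathbb F^{n\times m}$ preserves the Gram matrix $Z^*Z$. With $r=\min(n,m)$, its orbits therefore have codimension at least

$$\theta rm-\dim U(r,\mathbb F)\ \ge\ \max\{\,rm/2,\ \ \theta(rm-r^2/2)-r\,\}.\tag{4}$$

An irreducible $G$-module is a *matrix block* if the simple factors acting nontrivially on it act in one of the following ways, with $n,m\ge5$.

- **(a)** $SU(n,\mathbb F)\times SU(m,\mathbb F)$ acts on $\mathbb F^{n\times m}$ by left and right multiplication.
- **(b)** $SU(n,\mathbb F)$ acts by conjugation on traceless Hermitian matrices or, for $\mathbb F=\mathbb R,\mathbb H$, on skew-Hermitian matrices.
- **(c)** $SU(n)$ acts by $Z\mapsto gZg^T$ on complex symmetric or complex skew-symmetric matrices.

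For irreducible $V$, put $q(V)=k(V)^2$ if $V$ is a matrix block, and $q(V)=k(V)$ otherwise.

**PROPOSITION 1** *Let $V$ be irreducible, and let $\gamma$ be the dimension of the image of $G$ in $O(V)$. Then at least one of the following holds.*

*(A) $\dim V+\gamma\lesssim q(V)$.*

*(B) A simple factor of rank greater than 8 acts as $SU(n,\mathbb F)$ by left multiplication on $V\cong\mathbb F^{n\times m}$, and $m^2\lesssim q(V)$.*

In case (B) we call this factor the *long factor* of $V$. The other factors and the torus act through its commutant $U(m,\mathbb F)$, which has dimension at most $3m^2$.

Proof: We use a standard consequence of Weyl's dimension formula. For a classical simple group of large rank and dimension $\gamma_0$, every nontrivial irreducible complex representation is of one of three kinds:

- the standard representation or its dual;
- a *quadratic* representation, meaning one occurring in (b) or (c), or its dual;
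- a representation of dimension greater than $3\gamma_0$.

A quadratic representation has dimension $(1+o(1))\gamma_0$ if it is self-dual, and $(\frac12+o(1))\gamma_0$ otherwise.

The module $V$ is either a real form of an irreducible complex module $W$, or $W$ regarded as a real space. Put $\delta=1$ and $\delta=2$ respectively. Up to a character, $W=W_1\otimes\cdots\otimes W_s$, where $W_l$ is a representation of a simple factor of dimension $\gamma_l$. Order the dimensions $d_l=\dim W_l\ge2$ decreasingly. Put $e=d_2\cdots d_s$ and $N=\dim V=\delta d_1e$.

If $N\ge1.1\gamma$, then $k(V)\ge N-\gamma\ge N/11$, and (A) holds. So assume $N<1.1\gamma$. If $s=0$, then $N\le2$. If $d_1$ is bounded, then $2^s\le N<1.1(1+sd_1^2)$ bounds $s$, $N$ and $\gamma$. In both cases (A) holds, so we may assume that $d_1$ exceeds a large absolute constant.

When $\delta=1$, all the $W_l$ are self-dual. Hence in either case $\gamma_l\le d_l(\delta d_l+1)/2$. The torus contributes at most one dimension, so

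$$\gamma':=\gamma-\gamma_1\le 1+\tfrac12(\delta d_1+1)e\le0.51N .$$

It follows that $\gamma_1>0.39N$. The first factor is therefore classical of large rank, and $W_1$ is standard or quadratic.

Suppose that $W_1$ is quadratic. Then $\delta d_1\ge0.95\gamma_1$, which gives $e\le2$ and $\gamma'\le4$. Now $N<1.1(\gamma_1+4)$ forces $e=1$, and it forces $\delta=1$ when $W_1$ is self-dual. Thus $V$ is a block of type (b) or (c). Its eigenvalues or singular values give $k(V)\gtrsim n$, so (A) holds.

Suppose that $W_1$ is standard. Then $V\cong\mathbb F^{n\times m}$, and

$$\theta n^2/2+n\ge\gamma_1>0.39\,\theta nm$$

gives $r=\min(n,m)\ge0.7m$. Statement (B) is clear if $m$ is bounded. It is also clear if $V$ has type (a), since then $k(V)\ge r$. In all other cases we claim that

$$\gamma'\le0.3\,\theta m^2.$$

Note that $\theta m^2=\delta^2e^2$ for $\mathbb F=\mathbb R,\mathbb H$, while $\delta=2$ and $\theta m^2=2e^2$ for $\mathbb F=\mathbb C$. As $m$ is large, so is $e$, and $s\ge2$. The claim follows from these four cases.

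- If $s\ge3$, then $\sum_{l\ge2}d_l^2\le e^2/4+4$, so $\gamma'\le\delta e^2/8+O(e)$.
- If $s=2$ and $W_2$ is not standard, then $\gamma'=O(e)$.
- If $\delta=2$ and $\mathbb F\ne\mathbb C$, then $\gamma'\le e^2=\theta m^2/4$.
- If $s=2$, $\mathbb F=\mathbb C$ and $W_2$ is self-dual, then $\gamma'\le e^2/2+O(e)$.

What remains is a pair of standard representations that are both unitary or, with $\delta=1$, both orthogonal or both symplectic. This is type (a).

Finally, (4) and the claim give $k(V)\ge(0.455-0.3)\theta m^2-m\gtrsim m^2$, so (B) holds. ■

Let a compact group $\Gamma$ act on $V$. Call a subspace $U$ a *reduction* if $\Gamma U=V$ and every polynomial on $U$ invariant under the stabilizer of $U$ extends to a $\Gamma$-invariant polynomial. For a product action, a direct sum of reductions is a reduction. We need three examples.

*Determinantal blocks.* These are the complex symmetric $r\times r$ matrices, all complex $r\times r$ matrices, and the complex skew-symmetric $2r\times2r$ matrices. They can be written as $\operatorname{Herm}_r(\mathbb F)\otimes_{\mathbb R}\mathbb C$ with $\mathbb F=\mathbb R,\mathbb C,\mathbb H$ respectively. In the last case one multiplies the complex form of a quaternionic matrix by the standard symplectic matrix.

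The diagonal subspace $U=\mathbb C^r$ meets every orbit, by the Takagi, singular value and Youla decompositions. Its stabilizer induces all permutations, and all changes of phases with product one. The invariants of these maps are generated by the sums $\sum_a|z_a|^{2l}$ and the real and imaginary parts of $\prod_az_a$. They extend through $\operatorname{tr}(ZZ^*)^l$ and the determinant or Pfaffian. So $U$ is a reduction, and these extensions separate orbits.

*Polar blocks.* Every other matrix block has the same orbits as the isotropy action on $\mathfrak p$ in a classical Cartan decomposition $\mathfrak k\oplus\mathfrak p$ [10]. We take $\Gamma$ to be that isotropy group. A Cartan subspace is a reduction by Chevalley's theorem [11].

For both kinds of blocks, $\dim U\le2k(V)$.

*Tall spaces.* Let $SU(n,\mathbb F)$ act on $\mathbb F^{n\times M}$ with $n>2M$. Let $U$ consist of the matrices supported on the first $2M$ rows. Its stabilizer induces $U(2M,\mathbb F)$, whose invariants are generated by the real components of $Z^*Z$. So $U$ is a reduction. Moreover, *any two* matrices can be moved into $U$ by the same rotation, since their columns span at most $2M$ dimensions.

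Now fix a decomposition $V=\bigoplus_jV_j$ into irreducible summands. Call a matrix block $V_j$ *coupled* if one of its simple factors also acts nontrivially on another summand, and *isolated* otherwise. Define

$$Q=k(V)+\sum_{V_j\text{ a coupled matrix block}}k(V_j)^2.\tag{5}$$

By (3), $Q\le k(V)+k(V)^2$.

**PROPOSITION 2** *The space $V$ is an orthogonal sum of a subspace $V_0$, matrix blocks and tall spaces, with the following properties. Let $\Gamma$ be the product of the groups of these blocks and tall spaces, acting trivially on $V_0$. Then each $\Gamma$-orbit lies in a $G$-or. The sum $U$ of $V_0$ and the reductions above satisfies $\dim U\lesssim Q$.*

Proof: Split off the isolated matrix blocks. Their reductions have total dimension at most $2k(V)$. The remaining summands satisfy $\sum_jq(V_j)\le Q$. Assign each of them type (A) or (B), fixing a long factor in the second case. Those of type (A) have total dimension $\lesssim Q$.

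Consider a long factor $G_i=SU(n_i,\mathbb F_i)$. The summands assigned to it add up to a space $Y_i\cong\mathbb F_i^{n_i\times M_i}$. Put $r_i=\min(n_i,M_i)$. By (4),

$$k(Y_i)\ge r_iM_i/2-3\sum_{V_j\subset Y_i}m_j^2 .$$

Summing over $i$ and using (3) gives $\sum_ir_iM_i\lesssim Q$. There are three possibilities for each $i$.

- If $n_i\le2M_i$, then $\dim Y_i\lesssim r_iM_i$. Put $Y_i$ into $V_0$.
- If $n_i>2M_i$ and $G_i$ acts trivially outside $Y_i$, split off $Y_i$ as a tall space. Its reduction has dimension $\lesssim r_iM_i$.
- Otherwise $\dim Y_i\lesssim\dim G_i$, and $G_i$ acts on some remaining summand for which it was not chosen as the long factor. By Proposition 1, all such factors together have dimension $\lesssim Q$. Put $Y_i$ into $V_0$.

Finally, put the summands of type (A) into $V_0$. The simple factors used for each piece that was split off act on that piece alone, which gives the assertion about orbits. ■

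### 2.2 Geometric notions

**PROPOSITION 3** *Let $U$ be a reduction for $\Gamma$, and let $D$ be a $\Gamma$-invariant domain. Let $f$ be a smooth function on $D\cap U$ that is invariant under the stabilizer of $U$ and tends to infinity at the boundary. Then $f$ extends to a smooth $\Gamma$-invariant function $\Phi$ on $D$ that tends to infinity at the boundary.*

Proof: Let $p$ be a vector of generators of the invariant polynomials on $U$, and let $P$ be an invariant extension of $p$. Since $p$ separates the orbits of the stabilizer, the formula $\Phi(gz)=f(z)$ defines $\Phi$ unambiguously.

Given $z_0\in D\cap U$, multiply $f$ by an invariant cutoff function equal to one near the orbit of $z_0$. By Schwarz's theorem [19], a smooth function invariant under a compact linear group is a smooth function of the generating invariants. So the product equals $\psi\circ p$ with $\psi$ smooth, and $\Phi=\psi\circ P$ near $\Gamma z_0$. The boundary behavior follows from compactness of $\Gamma$. ■

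Let $f$ be a $\nu$-barrier for a domain, and write $\|\cdot\|_x$ and $\|\cdot\|_x^*$ for its Hessian norm and the dual norm. For two points $x,x'$ of the domain with gradients $y,y'$, put

$$\rho=\|x'-x\|_x,\qquad\sigma=\|y'-y\|_x^*,\qquad\Delta=\langle y'-y,x'-x\rangle .$$

We use the following standard facts [15, Chapter 5].

- The Hessian is positive definite, and the open unit ball of $\|\cdot\|_x$ about $x$ lies in the domain.
- $\Delta\ge\rho^2/(1+\rho)$. By Legendre duality, also $\Delta\ge\sigma^2/(1+\sigma)$. In particular $\rho,\sigma\le1+\Delta$.
- If $\rho<1$, then $(1-\rho)^2f''(x)\preceq f''(x')\preceq(1-\rho)^{-2}f''(x)$.
- $\langle y,z-x\rangle\le\nu$ for every $z$ in the closure of the domain.

They imply that, at any distance,

$$\|y'-y-f''(x)(x'-x)\|_x^*\le6\Delta.\tag{6}$$

Indeed, if $\rho\le1/2$, the left side is at most $\rho^2/(1-\rho)\le3\Delta$. If $\rho>1/2$, then $\Delta>1/6$, and both $\rho$ and $\sigma$ are at most $3\Delta$.

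The lower bound adapts the corner argument of [16] to curved faces.

**PROPOSITION 4** *For every compact group $G\subset O(V)$ there is a bounded invariant domain for which every barrier has parameter at least $k=k(V)$.*

Proof: Choose $x\ne0$ on a principal orbit. The normal space to this orbit at $x$ has dimension $k$, contains $x$, and is fixed pointwise by the isotropy group of $x$. Choose a basis $y_1,\dots,y_k$ of it so close to $x$ that $x$ is the unique point of $Gx$ nearest to each $y_i$.

The functions $h_i(z)=\max_g\langle gy_i,z\rangle$ are convex and invariant. If $g$ attains the maximum at $z=x$, then $g^{-1}x=x$, and hence $gy_i=y_i$. So $h_i$ is differentiable at $x$ with gradient $y_i$. Put

$$D=\{z:\ \|z\|<2\|x\|,\ \ h_i(z)<h_i(x)\text{ for all }i\}.$$

Choose $p_i$ with $\langle y_j,p_i\rangle=-\delta_{ij}$, and put $x_\varepsilon=x+\varepsilon\sum_ip_i$. Fix $R>0$. For small $\varepsilon$, we have $x_\varepsilon+t\varepsilon p_i\in D$ for $0\le t\le2R$. On the other hand $x_\varepsilon-\varepsilon p_i\notin D$, because $h_i\ge\langle y_i,\cdot\rangle$.

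Let $f$ be a $\nu$-barrier for $D$, and put $\varphi_i(t)=f(x_\varepsilon+t\varepsilon p_i)$. The facts above give

$$\varphi_i''(0)\ge1,\qquad\varphi_i'(R)-\varphi_i'(0)\ge\frac R{1+R},\qquad R\varphi_i'(R)\le\nu .$$

Therefore

$$\nu\ge f'(x_\varepsilon)[x-x_\varepsilon]=-\sum_i\varphi_i'(0)\ge k\Big(\frac R{1+R}-\frac\nu R\Big).$$

Let $R\to\infty$. ■

## 3 The barrier

The barrier will be the invariant extension of the universal barrier of $D\cap U$. The main task is to bound its third derivative in the rotation directions of the matrix blocks. For real symmetric matrices this is Tunçel's question [17], with a constant factor allowed. We also need the determinantal blocks, which are not polar.

**PROPOSITION 5** *There is an absolute constant $\kappa\ge1$ with the following property. Let $V$ be the sum of a space $V_0$ and any number of matrix blocks, acted on by the product $\Gamma$ of their groups. Let $\Sigma$ be the sum of $V_0$ and their reductions. Suppose that $\Phi$ is smooth and invariant on an invariant domain $D$, and that its restriction to $\Sigma$ is a $\nu$-barrier for $D\cap\Sigma$. Then $\kappa^2\Phi$ is a $\kappa^2\nu$-barrier for $D$.*

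Proof: By invariance and continuity it suffices to work at a generic $x\in D\cap\Sigma$. Here *generic* means that no root of a polar block vanishes at $x$, and that the diagonal entries in each determinantal block have distinct moduli.

Write $y=\nabla\Phi(x)$, $H=\Phi''(x)$, $T=\Phi'''(x)$ and $\|u\|_x^2=H[u,u]$. For $S$ in the Lie algebra of $\Gamma$, differentiating the invariance of $\Phi$ gives

$$\langle y,Sx\rangle=0,\qquad HSx=Sy,\qquad T[Sx,u,v]=-H[Su,v]-H[u,Sv].\tag{7}$$

**Step 1: block structure.** The space $\Sigma^\perp$ is an orthogonal sum of *edge spaces* $V_e$. These are the root spaces $\mathfrak p_\alpha$ of the polar blocks, and the spaces $V_{ab}$ of matrices supported on the positions $(a,b),(b,a)$ of the determinantal blocks.

In a polar block there is an isometry $S\mapsto P$ from $\mathfrak k_\alpha$ onto $\mathfrak p_\alpha$ such that $Sz=-\alpha(z)P$ for $z\in\Sigma$, and $SP=\|S\|^2\alpha$. We identify roots with vectors. By (7), $y\perp\mathfrak p_\alpha$.

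In a determinantal block, $\Phi$ is invariant under $Z\mapsto tZt^*$ for diagonal $t\in U(r,\mathbb F)$. When $\mathbb F=\mathbb C$, it is also invariant under transposition. This is because these maps preserve the generating invariants. They fix $\Sigma$ pointwise, so they preserve $y$, $H$ and $T$. Taking the entries of $t$ to be $\pm1$ shows that $y\perp V_{ab}$ and that $H$ preserves $V_{ab}$.

Thus $y\in\Sigma$, and $H$ preserves $\Sigma$ and each edge space. On $\mathfrak p_\alpha$ it is multiplication by $A_\alpha=\alpha(y)/\alpha(x)$, as in the Hessian formula of [13]. Differentiate this block structure along $\Sigma$. For $h\in\Sigma$ and $u=\sum_eu_e$, we obtain

$$T[h+u,h+u,h+u]=T[h,h,h]+3\sum_eT[h,u_e,u_e]+T[u,u,u].\tag{8}$$

The last term involves only triples of edge spaces from a single block. In a polar block, by (7), one of the three roots must be plus or minus the sum or difference of the other two. In a determinantal block the sign changes leave only triangles $V_{ab},V_{bc},V_{ca}$.

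In determinantal blocks it suffices to estimate the entries that are real over $\mathbb F$. Indeed, $V_{ab}=\mathbb F\otimes_{\mathbb R}\mathbb C$. Under the maps above, every invariant bilinear form on the factor $\mathbb F$ is a multiple of $\operatorname{Re}(q\bar q')$. Every invariant trilinear form on a triangle is a multiple of $\operatorname{Re}(qq'q'')$. To see the latter, move $q,q'$ to the reals and apply the automorphisms of $\mathbb F$ to $q''$.

Consequently the forms $H$, $T[h,\cdot,\cdot]$ and $T$ are tensor products of these fixed forms with their restrictions to complex symmetric matrices. Bounds for the restrictions give the same bilinear bounds in general, and trilinear bounds at most eight times as large.

So from now on $V_{ab}=\mathbb C$, and we use the action $Z\mapsto SZ+ZS^T$ of $\mathfrak{su}(r)$. With matrix units $E_{ab}$, put

$$S(s)=sE_{ab}-\bar sE_{ba},\qquad s\in\mathbb C .$$

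Then $(S(s)x)_{ab}=sx_b-\bar sx_a$, so $s\mapsto S(s)x$ is a real-linear bijection onto $V_{ab}$.

**Step 2: the mixed terms.** Every nonzero vector in an edge space is now of the form $Sx$, where

$$S^2z=\lambda(wz-z)\qquad(z\in\Sigma).$$

Here $\lambda>0$, and $w$ is an involution of $\Sigma$ induced by $\Gamma$. In a polar block $w$ is the reflection in $\alpha$. For $S(s)$ we have $\lambda=2|s|^2$, and $w$ sends $(z_a,z_b)$ to $(\omega z_b,\bar\omega z_a)$, where $\omega=s^2/|s|^2$.

The gradient at $wx$ is $wy$. Put $\Delta=\langle wy-y,wx-x\rangle$, which is positive because $wx\neq x$. Then (7) gives

$$\|Sx\|_x^2=\lambda\Delta/2,\qquad T[h,Sx,Sx]=\lambda\,\langle h,\ wy-y-H(wx-x)\rangle .$$

In particular $H$ is positive definite. Applying (6) on $\Sigma$ yields

$$|T[h,u_e,u_e]|\le12\,\|h\|_x\|u_e\|_x^2.\tag{9}$$

By continuity, (9) holds at all points of $D\cap\Sigma$.

In the next two steps we prove, for each triple occurring in (8), that

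$$|T[u_1,u_2,u_3]|\lesssim\|u_1\|_x\|u_2\|_x\|u_3\|_x.\tag{10}$$

**Step 3: triples in a polar block.** Take the roots positive at $x$, and write the triple as $\alpha,\beta,\gamma=\alpha+\beta$. Let $\ell$ be the largest root length in the block. For $S\in\mathfrak k_\alpha$, $u\in\mathfrak p_\beta$ and $v\in\mathfrak p_\gamma$, equation (7) gives

$$T[Sx,u,v]=(A_\beta-A_\gamma)\langle Su,v\rangle .$$

This vanishes if $\alpha=\beta$, so assume that $\alpha$ and $\beta$ are independent.

We have $|\langle Su,v\rangle|=|\langle S,[u,v]\rangle|\le\ell\|S\|\|u\|\|v\|$, because $u$ is conjugate into the Cartan subspace. Put $p=\alpha(y)/\gamma(y)$ and $q=\alpha(x)/\gamma(x)$, both in $(0,1)$. The best constant $\tau$ in (10) then satisfies

$$\tau^2\le\frac{\ell^2(A_\beta-A_\gamma)^2}{\alpha(x)^2A_\alpha A_\beta A_\gamma}=\frac{\ell^2(p-q)^2}{\gamma(x)\gamma(y)\,pq(1-p)(1-q)}.\tag{11}$$

The gradient of $\log A_\alpha$ along $\Sigma$ is $n_\alpha=H\alpha/\alpha(y)-\alpha/\alpha(x)$. By (9), $\|n_\alpha\|_x^*\le12$, and the same holds for $\beta$ and $\gamma$. Put $\xi=(1-q)\alpha-q\beta$ and $\eta=(1-p)\alpha-p\beta$. Direct substitution gives

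$$n_\gamma-pn_\alpha-(1-p)n_\beta=\frac{(p-q)\,\xi}{q(1-q)\gamma(x)},\qquad n_\gamma-qn_\alpha-(1-q)n_\beta=\frac{(p-q)\,H\eta}{p(1-p)\gamma(y)} .$$

Both left sides have dual norm at most 24. Pair the two identities through $H^{-1}$. Together with (11), and once we know that $\langle\xi,\eta\rangle>0$, this gives

$$\tau^2\langle\xi,\eta\rangle\le24^2\ell^2.$$

The roots in the plane of $\alpha,\beta$ form an irreducible system of rank two, whose chambers have angle at most $\pi/3$. The projections of $x$ and $y$ to this plane lie in the same chamber, because all the numbers $A_\alpha$ are positive. Up to positive factors, $\xi$ and $\eta$ are obtained from these projections by the same quarter turn. Hence $\langle\xi,\eta\rangle\ge\frac12\|\xi\|\|\eta\|$.

Both vectors lie on the segment from $\alpha$ to $-\beta$. Its endpoints have length at least $\ell/2$ and make an angle of at most $5\pi/6$. So $\|\xi\|,\|\eta\|\ge\ell/8$, which proves (10).

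**Step 4: triangles in a determinantal block.** On a side $ab$, define the positive quadratic form $B(s)=\|S(s)x\|_x^2$. When $|s|=1$, it equals the number $\Delta$ of Step 2. On $V_{ac}\oplus V_{bc}$ we have $S(s)^2=-|s|^2I$. We distinguish two cases.

*Case 1: on some side $ab$, $B(s)\le1/6$ for some $|s|=1$.* Write $S=S(s)$ and $g=\exp(\pi S/2)$. Then $gx=wx$, and $g$ acts as $S$ on $V_{ac}\oplus V_{bc}$. Moreover, $\rho=\|wx-x\|_x$ satisfies $\rho\le1/2$ and $\rho^2\le\frac32B(s)$.

Integrate (9) along the segment from $x$ to $wx$. On $V_{ac}$ and on $V_{bc}$, the Hessians at its endpoints agree within a factor $e^{24\rho}$. Since $g$ carries the Hessian at $x$ to the Hessian at $gx$, the operator $S$ has bounded norm on $V_{ac}\oplus V_{bc}$ with respect to $\|\cdot\|_x$. For $u\in V_{bc}$ and $v\in V_{ac}$, equation (7) becomes

$$T[Sx,u,v]=\big(\Phi''(gx)-\Phi''(x)\big)[Su,v].$$

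Its absolute value is $\lesssim\rho\|u\|_x\|v\|_x$. This proves (10) for $u_1=Sx$.

Now choose $s$ to minimize $B$ on the unit circle, and put $S'=S(is)$. The vectors $Sx,S'x$ form an $H$-orthogonal basis of $V_{ab}$, so it remains to treat $S'x$. If $B(is)\le1/6$, the preceding argument applies.

Otherwise put $L=i(E_{aa}-E_{bb})$. Then $Lx\in\Sigma$, and

$$\|Lx\|_x^2=\langle Lx,Ly\rangle=B(s)+B(is)\le2B(is).$$

On each of the real planes $V_{ac}$ and $V_{bc}$ we have $L^2=-I$. Let $L^\dagger$ denote the $H$-adjoint of $L$ on such a plane. By (7) and (9), the operator norm of $L+L^\dagger$ is at most $12\|Lx\|_x$. Therefore

$$\operatorname{tr}LL^\dagger=\tfrac12\operatorname{tr}(L+L^\dagger)^2-\operatorname{tr}L^2\lesssim B(is).$$

On $V_{ac}\oplus V_{bc}$ we have $S'=LS$. Thus $S'$ has norm $\lesssim\|S'x\|_x$ there, and (7) proves (10).

*Case 2: $B(s)>1/6$ for all $|s|=1$ on all three sides.* Number the sides $1,2,3$, and choose an $H$-orthonormal basis of each. Write a basis vector of side $i$ as $u_i=S_ix$, where $S_i=S(s_i)$. Then $|s_i|^2<6$, and the corresponding $\Delta$ equals $|s_i|^{-2}$. The inequalities $\rho,\sigma\le1+\Delta$ give

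$$\|S_i^2x\|_x\le14,\qquad\|S_i^2y\|_x^*\le14.\tag{12}$$

We also have

$$2S_iS_ju_i=S_jS_iu_i\qquad(i\ne j).\tag{13}$$

To check this, let $S_i$ and $S_j$ belong to the sides $ab$ and $bc$, and let $\zeta$ be the entry of $u_i$. Both sides of (13) lie in $V_{bc}$ and have entry $2\bar s_i\bar s_j\zeta$.

For each permutation $(i,j,l)$ of $(1,2,3)$, define a tensor

$$p_{ijl}(u_1,u_2,u_3)=H[S_iu_j,u_l].$$

Use the Frobenius inner product in the chosen bases, and let $T_0$ be the restriction of $T$ to the triangle. By (7), $p_{ijl}+p_{ilj}=-T_0$. Summing first over the basis vectors $u_l$ gives

$$\langle p_{ijl},p_{ilj}\rangle=\sum_{u_i,u_j}H[S_i^2u_j,u_j]=O(1).$$

In the same way, using (7), (12) and (13),

$$\langle p_{jil},p_{ilj}\rangle=\sum_{u_i,u_j}H[S_iS_ju_i,u_j]=-\frac12\sum_{u_i,u_j}\langle S_i^2x,S_j^2y\rangle=O(1).$$

The first estimate shows that the squared norms of the six tensors add up to $3\|T_0\|^2+O(1)$. The second shows that distinct tensors of the same parity have inner product $O(1)$.

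Let $P_+$ and $P_-$ be the sums of the even and the odd tensors. Since $P_++P_-=-3T_0$,

$$\tfrac92\|T_0\|^2\le\|P_+\|^2+\|P_-\|^2=3\|T_0\|^2+O(1).$$

Hence $\|T_0\|=O(1)$, which is (10).

**Step 5: summation.** Attach the edge spaces of a block to the edges of a graph with loops. Attach $V_{ab}$ and the roots $e_a\pm e_b$ to $\{a,b\}$, the root $2e_a$ to the loop at $a$, and the root $e_a$ to $\{a,0\}$, where $0$ is an extra vertex. Each graph edge carries at most two spaces. Every triple with a nonzero contribution forms a closed walk of length three.

Let $Z$ be the symmetric matrix whose entry on a graph edge is the sum of the corresponding norms $\|u_e\|_x$. By (10), the contribution of the block to $|T[u,u,u]|$ is

$$\lesssim\operatorname{tr}Z^3\le\|Z\|_F^3\le8\Big(\sum_e\|u_e\|_x^2\Big)^{3/2}.$$

Summing over the blocks gives $|T[u,u,u]|\lesssim\|u\|_x^3$. Together with (8) and (9), this yields

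$$|T[v,v,v]|\le2\kappa\|v\|_x^3\qquad\text{for all }v=h+u,$$

with an absolute constant $\kappa$. Finally, $|\langle y,v\rangle|=|\langle y,h\rangle|\le\sqrt\nu\,\|v\|_x$. Multiplying $\Phi$ by $\kappa^2$ gives (2), and the boundary behavior follows as in Proposition 3. ■

We can now prove the main result.

**THEOREM 1** *There is an absolute constant $C$ with the following property. Let a compact group $G$ act orthogonally on $V\neq0$, and let $k=\dim V/G$. Define $Q$ by (5) for the identity component of $G$.*

1. *Every $G$-invariant domain has a barrier with parameter at most $CQ\le2Ck^2$.*
2. *If no matrix block is coupled, every $G$-invariant domain has a barrier with parameter at most $Ck$.*
3. *Some bounded $G$-invariant domain has no barrier with parameter less than $k$.*

Proof: Let $D$ be an invariant domain, and take $\Gamma$ and $U$ from Proposition 2. Then $D$ is $\Gamma$-invariant. By [12, 16], the universal barrier

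$$f(z)=\log\operatorname{vol}\big((D\cap U-z)^\circ\big),$$

with the polar taken in $U$, is a smooth $(\dim U)$-barrier for $D\cap U$. It is invariant under the stabilizer of $U$. Proposition 3 extends it to a smooth invariant function $\Phi$ on $D$ that tends to infinity at the boundary.

Let $U'\supset U$ be the subspace in which the matrix blocks are restored in full, while the tall spaces remain truncated. By Proposition 5, the restriction of $\kappa^2\Phi$ to $U'$ is a $(\kappa^2\dim U)$-barrier.

Given $x\in D$ and $h\in V$, a single element of $\Gamma$ moves both into $U'$. So convexity and the two inequalities (2) hold throughout $D$ with the same constants. Since $\dim U\lesssim Q$, this proves the first statement.

The second statement is the case $Q=k$, and the third is Proposition 4. ■

**COROLLARY 1** *Suppose that $G$ is connected and acts irreducibly. More generally, let $G$ be a product of such groups acting on separate blocks of variables, with any number of further variables left fixed. Then the smallest parameter that suffices for all invariant domains lies between $k$ and $Ck$.*

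Proof: No simple factor acts on two summands, so no matrix block is coupled. ■

**COROLLARY 2** *Let $D$ in (1) be invariant under a compact orthogonal group with $\dim V/G=k$, and let $A,b,c$ be arbitrary. Suppose that (1) is strictly feasible with a nonempty bounded optimal set, and that the barrier of Theorem 1 can be evaluated with its first two derivatives. Start sufficiently near the central path at parameter $\mu_0\ge\varepsilon$. Then an $\varepsilon$-optimal point is reached in $O(k\log(2k\mu_0/\varepsilon))$ Newton steps. If no matrix block is coupled, $O(\sqrt k\log(2k\mu_0/\varepsilon))$ steps suffice.*

Proof: Apply the short-step path following bound of [16] to the barrier of Theorem 1. ■

We do not know whether $Q$ can always be replaced by $k$. The simplest unresolved case is a symmetric $n\times n$ matrix and a vector in $\mathbb R^n$ that are rotated together. There $k=2n$, and Theorem 1 gives only $O(n^2)$, the same order as the universal barrier.
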